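# Square-Root Approximation for Connected Unlabeled Multi-Agent Pathfinding on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Connected Unlabeled Multi-Agent Pathfinding* (CUMAPF), $n$ interchangeable agents move to a target set in a graph $G$ while remaining connected. The PULL algorithm of Suzuki and Okumura guarantees makespan at most $\operatorname{diam}(G)+n-1$, but its plan can be $\Omega(n)$ times longer than the optimum, even on grids. We present FERRY, an algorithm for graphs of any fixed maximum degree that is always correct and runs in expected polynomial time. Its makespan is $O(\operatorname{diam}(G)+D\sqrt n\log^2 n)$, where $D$ is the optimal makespan without the connectivity constraint. The same plan is within a factor $O(\sqrt n\log^2 n)$ of the connected optimum and is never longer than that of PULL. We also prove that approximation within $n^{1/2-\varepsilon}$ is NP-hard on graphs of maximum degree nine.

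## 1 Introduction

Robots that share power or relay messages through their neighbors have to stay together while they move. CUMAPF models this requirement: identical agents travel without collisions from a set $S$ to a set $T$, and the occupied vertices induce a connected subgraph at every step.

Without connectivity, the optimal makespan $D$ can be computed in polynomial time (Yu and LaValle 2013). With it, computing the optimum $\mathrm{OPT}$ is NP-hard (Fekete et al. 2023). Suzuki and Okumura (2026a) proved that their polynomial-time algorithm PULL solves every instance within $\operatorname{diam}(G)+n-1$ steps. This guarantee does not reflect how much parallel motion an instance allows. Indeed, they exhibit grid instances with $\mathrm{OPT}=2$ on which PULL needs $\Omega(n)$ steps.

A constant approximation ratio is known for sufficiently thick configurations in the empty grid (Table 1). We know of no earlier $o(n)$ ratio for bounded-degree graphs, or even for grids with obstacles.

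| | instances | result |
|---|---|---|
| Fekete et al. (2023) | empty grid, thick $S$ and $T$ | ratio $O(1)$ |
| PULL | all graphs | makespan $\le\operatorname{diam}(G)+n-1$; ratio $\Theta(n)$ |
| **FERRY (this work, randomized)** | fixed maximum degree | makespan $O(\operatorname{diam}(G)+D\sqrt n\log^2n)$; ratio $O(\sqrt n\log^2 n)$ |
| Fekete et al. (2023) | empty grid | ratio $3/2-\varepsilon$ is NP-hard |
| **this work** | maximum degree 9 | ratio $n^{1/2-\varepsilon}$ is NP-hard |

*Table 1: Guarantees and hardness for CUMAPF.*

**Contribution.** For every fixed maximum degree, we replace the term $n$ in the guarantee of PULL by $O(D\sqrt n\log^2n)$, at the cost of a constant factor on the diameter. We also obtain an $O(\sqrt n\log^2 n)$-approximation with no assumption on the diameter or on the shapes of $S$ and $T$ (Theorem 8). For degree bounds of at least nine, lowering the exponent $1/2$ in this ratio is NP-hard (Theorem 9). Neither the diameter term nor the degree assumption can be removed from our makespan bound (Proposition 10). The improvement concerns makespan, and we do not claim a better running time than PULL.

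## 2 Preliminaries

**Notation.** The graph $G$ is finite, simple and connected. Unless stated otherwise, its maximum degree is at most a fixed $\Delta\ge2$, and hidden constants depend only on $\Delta$. We assume that $n$ exceeds a large constant, since otherwise PULL meets all our upper bounds. A vertex set is *connected* if it induces a connected subgraph. In a rooted tree, a vertex counts as its own descendant. We write $\log$ for $\log_2$ and put $L=\lceil\sqrt n\rceil$.

**Problem Definition.** A *configuration* is a connected set of $n$ vertices, each holding one agent. In a *step*, each agent stays or crosses an edge, no two agents swap or end on the same vertex, and the result is a configuration. A *plan* is a sequence of steps, and its *makespan* is their number. Given configurations $S\neq T$, we seek a plan from $S$ to $T$ of minimum makespan $\mathrm{OPT}$. Dropping connectivity gives *unconstrained* plans, whose minimum makespan is $D\le\mathrm{OPT}$.

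Plans can be reversed, and every connected set of at most $n$ vertices extends to a configuration. Two configurations that differ by removing $x$ and adding $v$ are one step apart: advance the agents along an $x$–$v$ path in their union.

A *$d$-system* is a family of paths, called *routes*, with distinct first vertices and distinct last vertices, such that each route has at most $d$ edges and each vertex lies on at most $d+1$ routes. Erasing loops in an unconstrained plan of makespan $d$ gives a $d$-system from $S$ onto $T$.

We use two known results.

* An optimal unconstrained plan can be computed in polynomial time (Yu and LaValle 2013).
* PULL computes, in polynomial time, a plan of makespan at most $\operatorname{dist}(S,T)+n-1\le\min\{D,\operatorname{diam}(G)\}+n-1$ (Suzuki and Okumura 2026a, Lemmas 3 and 4).

## 3 Related Work

**Unlabeled MAPF.** The algorithm of Yu and LaValle (2013) computes a flow in a time-expanded graph. It supplies both our routes and the lower bound $D$.

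**CUMAPF.** Fekete et al. (2023) obtain a constant ratio in the empty grid when $S$ and $T$ are unions of sufficiently large squares. They use some agents as a temporary scaffold, as we do. Their scaffold is built from the local surplus of a thick shape, which may not exist in our setting. Suzuki and Okumura (2026b) extend the $3/2-\varepsilon$ hardness to longer communication ranges. Lemma 1 below is the convergence argument of PULL, in the form that we need.

**Borrowed techniques.** Lemma 2 postpones moves until they are needed, in the spirit of lazy server algorithms (Manasse, McGeoch, and Sleator 1990). Lemma 3 combines two random choices, as in Dwivedi et al. (2019), a union bound over cuts, as in Karger (1999), and iterated rounding (Beck and Fiala 1981). Our reduction passes a path through a sequence of satisfiability gadgets, an idea used for shortest path reconfiguration by Kamiński, Medvedev, and Milanič (2010).

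## 4 Suboptimal Approach: FERRY

### 4.1 Concept

The analysis of PULL secures one target vertex per step. FERRY grows $T$ from roughly $\sqrt n$ places at once and feeds them through the routes of an unconstrained plan. This raises three difficulties.

First, taking agents from the middle of $S$ cuts it apart. We attach each severed part to $T$ through the route by which its neighbors left. The part pays for this connection by withdrawing from its own last vertices. Only about $\sqrt n$ connections need extra agents, which we borrow from a reservoir in $S$.

Second, routes cross each other and pass through $S$ and $T$. We therefore plan with tokens that may share a vertex, and convert the result into a real plan afterwards.

Third, the borrowed agents leave a gap in $T$. It is easy to close unless almost all agents lie along one long cycle. We treat that case separately.

### 4.2 Algorithm

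**Relaxed plans.** A *placement* puts $n$ tokens on vertices, possibly several on one vertex. Its *support*, the set of occupied vertices, must be connected. An occupied vertex may be declared *permanent*, and must then stay occupied. A *relaxed plan* is a sequence of the following operations.

* *Shuffle:* change the placement by an integer flow on edges with both ends in the current support.
* *Growth:* let some tokens cross one edge each, without emptying any vertex.
* *Teleport:* move one token from a permanent vertex to a vertex in or adjacent to the support.

The *traffic* of an edge is the total number of crossings in all shuffles and growths. The *load* of the plan is the maximum total traffic on the edges at one vertex.

**Transport – Input.** The core procedure, *transport*, builds a relaxed plan from the following data.

* A configuration $S$ with a spanning tree $\mathcal S$, and a connected set $T^*$ of at most $n$ vertices with a spanning tree $\mathcal T$.
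* A *reservoir* $Z$, which is one side of an edge of $\mathcal S$. Let $o$ be the end of that edge in $Z$. For a large constant $c=c(\Delta)$, we require
$$h:=|Z|\ \ge\ h_0(d):=\lceil c\,d\sqrt n\log^2n\rceil .$$
* A $d$-system, $d\ge1$, from a nonempty set $S_1\subseteq S\setminus Z$ into $T^*$, where every component of $\mathcal S[S_1]$ has more than $d$ vertices.

There are two modes. In *mode (a)* we require $|T^*|-|S_1|\le h/2$. In *mode (b)* we require $T^*=T$ and $S_1=S\setminus Z$. A vertex of $T^*$ is *supplied* if a route ends there.

**Transport – Units and pieces.** Let $A$ be the subtree of $\mathcal S$ on $(S\setminus Z)\cup\{o\}$, rooted at $o$, and fix a preorder of $A$. Partition $\mathcal S[S_1]$ into subtrees $U_j$, the *units*, with sizes $w_j$ between $d+1$ and $W=(\Delta+1)(d+1)$. To do so in each component, repeatedly remove a minimal rooted subtree with more than $d$ vertices, and merge the remainder into an adjacent unit. The highest vertex $u_j$ of $U_j$ is its *top*.

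Let $\lambda=\lceil\sqrt n/\log n\rceil$ and root $\mathcal T$. Repeatedly mark a lowest vertex with at least $\lambda$ remaining descendants, and remove those descendants. Then close the marked set under lowest common ancestors. The *pieces* are the single marked vertices and the components of $\mathcal T$ minus the marked vertices. There are $k=O(\sqrt n\log n)$ pieces, each of size at most $\lambda$. A piece with more than one vertex is adjacent to at most two others. Let $z(P)$ be the number of unsupplied vertices of a piece $P$.

Order $T^*$ piece by piece, using a preorder within each piece. Lemma 3 selects one route starting in each unit $U_j$, and we call its last vertex the *port* $p_j$. Every vertex lies on $O(\log n)$ selected routes, and every interval $I$ of the order satisfies
$$\Bigl|\sum_{j:\,p_j\in I}w_j-\#\{\text{supplied vertices of }I\}\Bigr|\le\beta,\qquad \beta=O(d\log n).\tag{1}$$
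Put $R=2W+d$, and assume $\beta\ge R$. Choosing $c$ large makes $h/(k\beta)$ exceed any desired constant. Since $h\le n$, we also have $\beta=O(\lambda)$.

Form a graph $\Lambda$ from disjoint copies of $A$ and $\mathcal T$ by joining each $u_j$ to $p_j$ with a new path, the *rung* of $j$. The rung copies the walk inside $U_j$ from $u_j$ to the start of the selected route, followed by that route. If this walk has no edge, the rung is a single edge. Add a special unit $U_0=\{o\}$ with $w_0=1$, whose rung is a single edge to a new port $p_0$, the *depot*. Every rung has at most $R-w_j$ interior vertices.

Mapping copies to their originals and $p_0$ to $o$ sends each edge of $\Lambda$ to an edge or a vertex of $G$. Each vertex has $O(\log n)$ preimages. We describe the relaxed plan in $\Lambda$ and take its image in $G$.

**Transport – Anchors and links.** A vertex of $\mathcal T$ is *built* once it has received a token and been declared permanent. The depot also counts as built. Units are *opened* after their ports are built, and an opened unit is an *anchor*. The *territory* $C_j$ of an anchor $j$ consists of the vertices of $A$ whose nearest ancestor among the anchor tops is $u_j$. It contains $U_j$.

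We maintain a set of *links*. A link is a path of $A$ from the top of one anchor up to the next anchor top. These two anchors are its lower and upper ends. Regarding each link as an edge between the two ports, we keep the invariant that the links join all components of the built set. An anchor is *full* if it is an end of a link.

Anchor $j$ accounts for $|C_j|$ tokens, plus a *packet* of $R$ further tokens if it is full. Its *layout* is as follows.

1. If $j$ is full, each vertex of $C_j$ and each interior vertex of its rung holds one token.
2. If $j$ is not full and $|C_j|>R$, the same holds, except that the last $R$ vertices of $C_j$ in preorder are *vacant*.
3. Otherwise, all of $C_j$ is vacant and the interior of the rung is empty.

In each case at least $w_j$ tokens are left over. Exactly $w_j$ of them are *delivered* to the piece containing $p_j$, or to the depot if $j=0$. The others stay on $p_j$ as a *reserve*. The *pool* consists of the tokens on the depot that are not in its reserve.

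Suppose that a unit $i$ is opened in the territory of $j$, and that $s\ge1$ links pass through $u_i$. Split them at $u_i$ into $s$ links with upper end $i$ and one link from $i$ to $j$. Without the old $s$ links there are at most $s+1$ components, so one of the $s+1$ new links is redundant. We drop it. If $s=0$, the links do not change.

When $s\geq1$, anchor $i$ is full and needs a packet. Suppose the other end of the dropped link ceases to be full, and the dropped link shares no edge with a remaining link. Then the packet of that end moves to $u_i$ along the dropped link. We call this a *handover*. In all other cases, packets are taken from or returned to the pool, through the anchor's rung and teleports at its port.

**Transport – Stages and rounds.** Start with one token on each vertex of $A$ and $h-1$ tokens on the depot. The *seed* of a piece is its first port, if it has a port. Open unit $0$ and the units of all seeds, and make every anchor except $0$ the lower end of a link. All anchors are then full, and at most $R$ teleports per anchor create the layouts, starting from the tops. At each seed, one delivered token builds the vertex and the others begin the *stack* of the piece. All pieces are now *waiting*.

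A *stage* processes some waiting pieces in parallel. Each one that has a seed receives $\beta+5R$ more tokens from the pool. Its stack follows the depth-first tour of the piece backwards from the first visit of the seed to the root, and then follows the whole tour forwards. It builds each new vertex by leaving one token there. If that vertex is unsupplied, the pool replaces the token.

This motion is divided into *rounds*.

1. Each stack advances by up to $R$ growths, stopping early if it reaches the port of an unopened unit $i$.
2. Each stack that has reached such a port lays a *probe*. Let $j$ be the anchor with $u_i\in C_j$, and consider the path from $p_i$ through $u_i$ and $u_j$ to $p_j$. The vertices that the layouts leave empty on this path are consecutive, start next to $p_i$, and number at most $3R$. The stack covers them by growths.
3. One shuffle opens all these units and returns the probe tokens. Delivered tokens join the stacks. The new links and packet moves are determined by treating the openings one after another. Packet teleports take place just before or after the shuffle.

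At the end of the stage, the stacks are teleported to the pool. As long as an unbuilt vertex of a processed piece has a built neighbor, we build it from the pool. Finally, we drop redundant links until none is left, update the layouts by a shuffle, and return the released packets.

Mode (a) processes all pieces in one stage. In mode (b), while $r\ge2$ pieces are waiting, a stage processes the $\lfloor r/2\rfloor$ of them with smallest $z(P)$. One piece is left waiting.

**Top-level procedure.** FERRY runs PULL, computes a $D$-system, and runs transport in mode (b). It converts the result by Lemma 2 and completes it by Lemmas 5–7. It returns the shortest complete plan found. The proof of Theorem 8 specifies the parameters.

### 4.3 Theoretical Analysis

Lemmas 2, 3 and 7 are proved in Appendix A. We begin with three tools.

**Lemma 1.** *Two configurations $Q,Q'$ containing a common nonempty connected set $K$ are at most $n-|K|$ steps apart.*

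*Proof.* Enlarge $K$ to a component of $G[Q\cap Q']$. If $K\ne Q'$, some $v\in Q'\setminus Q$ is adjacent to $K$. Extend a spanning tree of $K$ to one of $Q$, and take a leaf $x\notin K$. Then $Q-x+v$ is a configuration containing $K+v$. Repeat. ∎

**Lemma 2.** *Let $Z\subseteq S$ be connected and $o\in Z$. Suppose a relaxed plan in $G$ starts with one token on each vertex of $S\setminus Z$ and $|Z|$ tokens on the permanent vertex $o$. If it has load at most $\gamma$, where $\gamma\geq1$, and uses $g$ growths and $t$ teleports, then we can compute a plan of makespan at most*
$$|Z|+t+g(\gamma\ln n+1)$$
*from $S$ to a configuration containing the final support.*

**Lemma 3.** *In expected polynomial time, we can select one route per unit so that every vertex lies on $O(\log n)$ selected routes and (1) holds.*

We next check the transport procedure.

**Lemma 4.** *In both modes, transport gives a relaxed plan in $G$ with load $O(d\log n)$, $O(\sqrt n)$ growths and $O(h)$ teleports.*

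*Proof.* *The stacks suffice.* During a tour, the built part of the piece is a prefix of its order or lies in the prefix ending at the seed. At most the last built port is unopened. By (1), the stack size stays within $\beta+W$ of $\beta+5R$. It is therefore $O(\beta)$, and at least $4R$, which suffices for a probe.

*The pool suffices.* Consider a stage that starts with $r$ waiting pieces. Their removal splits $\mathcal T$ into $O(r)$ components, each entirely built or entirely unbuilt. The only other built vertices are the depot and at most $r$ seeds. Hence there are $O(r)$ links, and packets take $O(rR)$ tokens throughout the stage.

A piece processed in this stage draws at most $z(P)+O(\beta)$ tokens from the pool. For a piece without ports, this follows from (1). A piece processed earlier has drawn, in net, at most
$$z(P)+\Bigl(\#\{\text{supplied vertices of }P\}-\sum_{p_j\in P}w_j\Bigr).$$
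The terms in parentheses sum to zero over all pieces. By (1), their sum over the earlier pieces is thus at most $r\beta$. The pool therefore holds at least $h-\sum z(P)-O(r\beta)$ tokens, where the sum covers this and all earlier stages.

In mode (a), the sum is at most $h/2$. In mode (b), the values $z(P)$ total $h$ and the largest $\lceil r/2\rceil$ are left out, so the sum is at most $h-rh/(2k)$. In both modes the pool stays nonempty by the choice of $c$.

*The support is connected.* The layout of each anchor is connected to its port, because an initial segment of a territory in preorder is connected. Both ends of a link are full, so the link and its two rungs are occupied. The link invariant now gives connectivity.

*The shuffles are legal.* Put one token on every vertex of $A$ and each packet on the top of its anchor. The layouts, with all leftover tokens on the ports, arise from this distribution by the following flow $\psi$.

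* The edge from $v$ to its parent carries $0$ if $v$ is an anchor top. Otherwise it carries the number of vacant descendants of $v$ in the territory containing $v$.
* The rung of an anchor $j$ carries flow towards $p_j$. In layouts 1 and 2, the flow starts at $R$ and drops by one at each interior vertex. In layout 3, it equals $|C_j|$ throughout. Other rungs carry $0$.

Each shuffle consists of the change in $\psi$, the packet moves and the return of the probes. We show that these use only occupied vertices.

The territory containing a given vertex only shrinks. Once its anchor is not full, no link passes through that vertex towards its anchor, so the vertex never again belongs to a full anchor. Thus vacant vertices stay vacant.

If $v$ is neither vacant nor an anchor top, then $v$ and its parent are occupied. If $v$ is vacant, so are all its descendants in its territory. The flow above $v$ then changes only if one of those descendants becomes an anchor top. In that case a probe covers $v$, and also its parent if the parent is vacant. Similarly, the flow on an empty rung changes only when its unit is opened or its territory splits, and a probe then covers the rung. Packets travel along links or along occupied rungs.

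*Load.* Fix a vertex $v$ of $A$. The value of $\psi$ above $v$ is zero while its anchor is full, and after $v$ becomes an anchor top. In between, it equals
$$\min\{a,\max\{0,R-a'\}\},$$
where $a$ counts the descendants of $v$ in its territory and $a'$ counts the territory vertices that follow them in preorder. Both numbers are nonincreasing in time. The value thus rises and then falls, with total variation at most $2R$. On a rung edge, $\psi$ is first zero, then constant, then nonincreasing, and always lies in $[0,R]$. Its variation is $O(R)$.

The union of the links only shrinks, and a handover removes the edges that it uses from this union. Each edge therefore sees at most one handover. Each rung carries at most two packets to or from the pool.

A vacant vertex has at most $R$ descendants in its territory, and every probe through it opens a different unit among them. It is thus on $O(R/d)=O(1)$ probes. A probe using the rung of another unit $j$ passes through the vacant vertex $u_j$, so each rung also sees $O(1)$ probes.

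Hence the edges of $A$ and of the rungs have traffic $O(R)$. An edge of $\mathcal T$ is crossed at most four times by a stack, and has traffic $O(\beta)$. The load in $G$ is $O(\beta+R\log n)=O(d\log n)$.

*Growths.* By (1), a piece has at most $(\lambda+\beta)/d$ ports. A stage therefore has $O(\lambda/d)$ rounds, each with at most $4R$ growths. There are $O(\log n)$ stages, giving $O(\sqrt n)$ growths.

*Teleports.* Initialization, stacks, unsupplied vertices and pieces without ports need $O(h+k\beta)=O(h)$ teleports. It remains to count packets.

There are at most $k$ links, and their number never increases. Let $\Phi\le3k$ be the number of full anchors plus the number of anchors that are upper ends. Neither summand decreases when a unit is opened.

Consider an opening with $s\ge1$ that is not a handover. If no anchor ceases to be full, the first summand increases. Otherwise the dropped link shares an edge with a remaining link. Such links have the same upper end, so both $i$ and $j$ are upper ends afterwards, and the second summand increases.

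Dropping a link between stages lowers $\Phi$ by at most three. Thus only $O(k)$ packets leave or enter the pool, at a cost of $O(kR)=O(h)$ teleports. ∎

Call a configuration $Q$ a *ring* if $Q\supseteq(T\setminus P)\cup V(J)$, where

* $P$ is a subtree of $\mathcal T$ with at most $L$ vertices, and
* $J$ is a walk with at most $L+1$ edges joining the ends of a path $\pi=(\pi_1,\dots,\pi_q)$ of $\mathcal T$ with $q>n-L$.

**Lemma 5.** *In mode (a), we can compute a plan of makespan $O(h)$ from $S$ to a configuration containing $T^*$. In mode (b), we can compute such a plan to $T$ or to a ring. In the latter case, $J$ is the image of a path of $\Lambda$ with both ends in the copy of $\mathcal T$.*

*Proof.* By Lemmas 2 and 4, we reach a configuration $Q$ containing the image of the final support in $O(h+\sqrt n\,d\log^2n)=O(h)$ steps. In mode (a), all of $T^*$ is built.

In mode (b), let $P$ be the last waiting piece. Since $z(P)\ge h/k>1$, the forest $\mathcal T-P$ has at most two components. An unbuilt component has no port, so by (1) it has at most $h+k\beta$ vertices. Unless there are two components and both are built, some nonempty built subtree misses only $O(h)$ vertices of $T$, and Lemma 1 finishes the plan.

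Suppose that two components $T_1,T_2$ are built. The support in $\Lambda$ has at most $|P|\le L$ other vertices. It therefore contains a $T_1$–$T_2$ path with at most $L$ interior vertices. Let $J$ be its image, and let $\pi$ join its ends in $\mathcal T$. If $\pi$ has more than $n-L$ vertices, $Q$ is a ring.

Otherwise, extend $\pi$ one vertex at a time to a subtree $T'$ of $\mathcal T$ such that $Q'=T'\cup V(J)$ has exactly $n$ vertices. The set $(T'\setminus P)\cup V(J)$ is connected and lies in $Q\cap Q'$, while $T'\subseteq Q'\cap T$. Both sets have at least $n-L$ vertices. Two applications of Lemma 1 lead to $T$. ∎

It remains to finish from a ring. An *$\ell$-shortcut* is a path of $G$ with at most $\ell$ edges joining vertices $\pi_i,\pi_j$ with $10\ell\le j-i\le q-10\ell$.

**Lemma 6.** *If a ring $Q$ has an $\ell$-shortcut with $\ell\ge L$, we can compute a plan of makespan $O(\ell)$ from $Q$ to $T$.*

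*Proof.* Regard $\pi$ followed by $J$ as an abstract cycle, and attach a new path for the shortcut. The resulting graph $\Theta$ has at most $n+2\ell$ vertices and maps to $G$, injectively on $\pi$. The shortcut splits the cycle into two arcs of at least $10\ell$ edges each. A *window* is a set of $2\ell$ consecutive interior vertices of one arc.

For each window $I$, the image of $\Theta-I$ is connected and has at most $n$ vertices. Extend it to a configuration $Q_I$. If $I,I'$ lie in different arcs, then $\Theta-I-I'$ is connected and its image has $n-O(\ell)$ vertices. By Lemma 1, used at most twice, any two configurations $Q_I$ are $O(\ell)$ steps apart.

Each of $Q$ and $T$ contains the image of the cycle minus at most $L$ consecutive vertices. Choose a window $I$ nearest to this gap, and delete a stretch of $O(\ell)$ vertices covering both. The image of the remaining path is shared with $Q_I$, so Lemma 1 applies again. ∎

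When there is no shortcut, we compare with $\mathrm{OPT}$ instead of $D$.

**Lemma 7.** *Suppose that transport with a $D$-system ends in a ring with no $10L$-shortcut. Given an integer $\tau$ with $D\le\tau\le L$, we can either compute a plan from $S$ to $T$ of makespan $O(\tau\sqrt n\log^2n)$ or conclude that $\mathrm{OPT}>\tau$.*

These lemmas give the main result.

**Theorem 8.** *Fix $\Delta$. On every CUMAPF instance of maximum degree at most $\Delta$, FERRY runs in expected polynomial time and returns a valid plan of makespan at most*
$$\min\Bigl\{\operatorname{diam}(G)+n-1,\ \ O\bigl(\operatorname{diam}(G)+D\sqrt n\log^2n\bigr),\ \ O\bigl(\sqrt n\log^2n\bigr)\cdot\mathrm{OPT}\Bigr\}.$$

*Proof.* The plan of PULL gives the first bound. If $h_0(D)>n/(10\Delta)$, it gives all three.

Otherwise, choose spanning trees of $S$ and $T$, and let $Z$ be a minimal rooted subtree of $\mathcal S$ with at least $h_0(D)$ vertices. Then $h\le\Delta h_0(D)\le n/10$. Run mode (b) with the routes of a $D$-system that start outside $Z$. By Lemma 5, after $O(D\sqrt n\log^2n)$ steps we are at $T$, and done, or at a ring.

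For the second bound, let $\ell=\max\{L,\operatorname{diam}(G)\}$. If $q\ge21\ell$, a shortest path from $\pi_1$ to $\pi_{1+10\ell}$ is an $\ell$-shortcut, and Lemma 6 applies. If $q<21\ell$, then $n=O(\ell)$ and PULL suffices.

For the third bound, apply Lemma 6 if there is a $10L$-shortcut. If there is none, try Lemma 7 for every integer $\tau\in[D,L]$. When $\mathrm{OPT}\le L$, the trial $\tau=\mathrm{OPT}$ succeeds. When $\mathrm{OPT}>L$, PULL has makespan at most $D+n=O(\sqrt n)\cdot\mathrm{OPT}$.

Apart from the repeated sampling in Lemma 3, all constructions take deterministic polynomial time. ∎

**Tightness, Adversarial instances.** We now show that the exponent in the approximation ratio cannot be lowered, under the usual complexity assumptions.

**Theorem 9.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the optimal makespan of CUMAPF within $n^{1/2-\varepsilon}$ on graphs of maximum degree at most nine.*

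*Proof.* Take a CNF formula with variables $x_1,\dots,x_\nu$ and $m$ clauses, none containing opposite literals. For each clause we define a *block* with levels $0,\dots,4\nu$. Level $4i$ has vertices $(i,0)$ and $(i,1)$, except that $(0,1)$ and $(\nu,0)$ are omitted.

For $1\le i\le\nu$ and $f,b\in\{0,1\}$, add a path of three vertices of *value* $b$ on levels $4i-3,4i-2,4i-1$. Join its first vertex to $(i-1,f)$ and its last to $(i,f')$, where these exist. Here $f'=1$ exactly when $f=1$ or $x_i=b$ satisfies the clause. The paths through the block with one vertex per level encode exactly the assignments satisfying the clause.

For $1\le t\le m$, *sheet* $t$ consists of $K$ copies of the block of clause $t$, joined in series by edges. It has $n=K(4\nu+1)$ levels. Sheets $0$ and $m+1$ are paths on $n$ vertices, and form $S$ and $T$. Join two vertices on the same level of consecutive sheets, unless one has value $0$ and the other value $1$. Every degree is at most nine.

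If the formula is satisfiable, the agents cross one sheet per step along the paths of a satisfying assignment. Thus $\mathrm{OPT}\le m+1$.

Conversely, consider a plan of makespan $\tau$ with $6\tau^2<K$. The two extreme agents move by at most $\tau$ levels. By connectivity, all levels except the first and last $\tau$ are always occupied. At any time, at most $2\tau$ levels therefore hold several agents. Since $2\tau+2\tau(\tau+1)<K$, one of the $K$ block positions holds exactly one agent per level at all times.

By connectivity, the agents in that position always form a path through the block of a single sheet. The sheet index changes by at most one per step. Suppose that two consecutive paths both lie in clause sheets. The agent now on level $4i-2$ came from one of the levels $4i-3,4i-2,4i-1$, and from a vertex of the same value. So the two paths encode the same assignment.

Between its last visit to sheet $0$ and its next visit to sheet $m+1$, the path visits every clause sheet with one assignment. The formula is therefore satisfiable.

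Unsatisfiable formulas thus give $\mathrm{OPT}\ge\sqrt{K/6}$. For $K=(m\nu)^{\lceil3/\varepsilon\rceil}$ and large $m\nu$, this exceeds $(m+1)n^{1/2-\varepsilon}$. ∎

**Proposition 10.** *There are instances with $D\le3$ and $\mathrm{OPT}=\Omega(n)$ on graphs of maximum degree two. There are also such instances on graphs of constant diameter and unbounded degree.*

*Proof.* On a cycle with $n+3$ vertices, a configuration leaves a gap of three consecutive vertices. The middle one is still empty after one step, so the gap moves by at most one position per step. Antipodal gaps give $\mathrm{OPT}=\Omega(n)$. Three unconstrained shifts along the cycle suffice.

For the second claim, let $S$ and $T$ be stars with centers $s_0,t_0$ and leaves $s_i,t_i$, $1\le i<n$. For every $i\ge0$, join $s_i$ to $t_i$ through a new vertex $v_i$. Then $D=2$ and the diameter is constant. In each step, at most four moves enter or leave a center. In a plan shorter than $(n-1)/4$, no agent enters or leaves some triple $\{s_i,v_i,t_i\}$ with $i\ge1$. Its only agent must pass through $v_i$, where it is isolated. ∎

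## 5 Conclusion and discussion

On graphs of fixed maximum degree, CUMAPF has a randomized $O(\sqrt n\log^2n)$-approximation. For degree bounds of at least nine, no polynomial-time randomized algorithm achieves a smaller exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Other graph classes?** Theorem 8 covers grids with obstacles, but Theorem 9 does not, so a better ratio may be possible there. For unbounded degree, Proposition 10 shows that a sublinear ratio would need a stronger lower bound than $D$.

**Practical use.** FERRY computes a whole plan rather than one configuration at a time. Its constants are large, and we have not implemented it. Whether a lightweight configuration generator can achieve a similar guarantee is open.

## A Omitted proofs of Section 4.3

### A.1 Proof of Lemma 2

Number $Z$ as $z_1=o,z_2,\dots$ so that every initial segment is connected. Let $M(v)$ be the number of tokens on $v$, and let $Q$ be the real configuration. A multiset $f$ of arcs records the moves that the tokens have made and the agents have not. An edge crossing gives an *ordinary* arc, and a teleport gives a *special* arc.

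Initially $Q=S$, and $f$ consists of the special arcs $z_i\to o$ for $i\ge2$. Each operation adds its moves to $f$. We maintain the following invariants.

1. $\mathrm{out}_f(v)-\mathrm{in}_f(v)=\mathbf 1_Q(v)-M(v)$ for every $v$.
2. Every arc has its tail in $Q$.
3. The surviving initial arcs are $z_2\to o,\dots,z_i\to o$ for some $i\ge1$. All other special arcs have permanent tails.

Between operations, $Q$ also contains the support. At most $\gamma$ ordinary arcs ever meet one vertex. A shuffle preserves these properties without any real move.

Consider a growth or a teleport. Let $K$ be the old support, $K'\supseteq K$ the new support, and $F=K'\setminus Q$. A vertex of $F$ has no outgoing arc, and its incoming arcs start in $K$. We fill $F$ while only deleting arcs and never vacating a vertex of $K'$.

*Connectivity.* Every set $Q'$ reached in this way, subject to the invariants, is connected. Indeed, $K$ is connected, and each vertex of $K'\setminus K$ is adjacent to $K$. By invariant 1, each $u\in Q'\setminus K'$ has a directed path to $K'$. Follow it until it first meets $K'$ or the tail of a special arc. This vertex is not in $F$, because arcs into $F$ start in $K$. The part followed is therefore a path of $G[Q']$. By invariants 2 and 3, its last vertex is connected to $K$ in $G[Q']$.

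*Traces.* To *trace* an unfilled $v\in F$, walk backwards from $v$, deleting each arc used, until the current vertex $x$ has no incoming arc. When using an initial arc, always take the surviving one of largest index. Afterwards $x$ has $\mathbf 1_Q(x)-M(x)-1\ge0$ outgoing arcs. Hence $M(x)=0$ and no arc meets $x$. Replacing $Q$ by $Q-x+v$ restores the invariants.

As long as the head of a special arc can reach an unfilled vertex of $F$, perform a trace that uses a special arc, and realize the replacement in one step. Over the whole plan, there are at most $|Z|+t$ such steps.

*Parallel steps.* Let $Q,f,F$ now denote what remains. Compute traces for all vertices of $F$, one after another, without executing them. They use a multiset $f'$ of ordinary arcs and end in a set $E$. With $F'=F$, we have:

$(*)$ $f'$ has net outflow $\mathbf 1_E-\mathbf 1_{F'}$ and contains every arc of $f$ that meets $E$.

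Whenever $(*)$ holds, the pair $\bigl((Q\setminus E)\cup F',\,f-f'\bigr)$ satisfies the invariants, so its first entry is a configuration. We schedule backwards in time, shrinking $E$ and $F'$ to empty sets.

The flow $f'$ contains $|F'|$ arc-disjoint paths from $E$ to $F'$, and each vertex lies on at most $\gamma$ of them. By Menger's theorem, it contains at least $|F'|/\gamma$ vertex-disjoint such paths, each meeting $E$ only in its first vertex. Remove their arcs from $f'$, their first vertices from $E$, and their last vertices from $F'$. This preserves $(*)$.

The interior vertices of these paths are occupied in both the old and the new configuration. Shifting along all the paths at once is therefore one valid step. Since $|F'|$ is multiplied by at most $1-1/\gamma$ each time, we reach $Q$ within $\gamma\ln n+1$ steps. Executing these steps in reverse fills $F$.

A teleport needs no parallel steps, because a new vertex that it creates is the head of a special arc. The stated bound follows. ∎

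### A.2 Proof of Lemma 3

Each unit independently samples two of its routes, uniformly and with replacement. Since $w_j\ge d+1$, the expected number of samples through any vertex is at most two. At most $n^2$ vertices lie on routes. By the Chernoff bound, with probability at least $3/4$ each of them lies on $O(\log n)$ samples.

Consider a network in which unit $j$ has supply $w_j$ and has uncapacitated arcs to the ends of its two samples. Each supplied vertex has demand one. Consecutive vertices in the order of $T^*$ are joined by an edge of capacity $y=3W\lceil\log n\rceil$.

For $B\subseteq T^*$, let $\partial B$ count the consecutive pairs that $B$ separates. Let $a_j$ be the fraction of the routes of unit $j$ ending in $B$, and put
$$\xi_j=a_j-\mathbf 1[\text{a sample of }j\text{ ends in }B].$$
By max-flow min-cut, all demands can be met if $\sum_jw_j\xi_j\le y\,\partial B$ for every $B$. This is immediate when $\partial B=0$.

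With $u=1-a_j$, we have $\mathbb E\,2^{\xi_j}=2^{-u}(1+u^2)\le1$, because $2^u-1-u^2$ is concave on $[0,1]$ and vanishes at both ends. Jensen's inequality gives $\mathbb E\,2^{w_j\xi_j/W}\le1$. By independence and Markov's inequality, $B$ violates the condition with probability at most $n^{-3\partial B}$. At most $2n^i$ sets have $\partial B=i$, so the total failure probability is $O(n^{-2})$.

Resample until the congestion bound holds and a feasible flow exists. Both conditions can be checked in polynomial time. The flow splits each weight $w_j$ between two samples, with error at most $y$ on every prefix of the order.

Suppose that $m\ge2$ units are still split. Sort their $2m$ samples by endpoint and form consecutive groups of four, the last possibly smaller. Fixing the total weight of each group imposes $\lceil m/2\rceil$ equations on $m$ variables in $[0,1]$. At a vertex of this polytope, at most $\lceil m/2\rceil$ units are split. A prefix cuts at most one group, so its weight changes by at most $4W$.

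After $O(\log n)$ repetitions at most one unit is split, and we round it arbitrarily. Every prefix, and hence every interval, has error $O(W\log n)$. ∎

### A.3 Proof of Lemma 7

We may assume $h_0(8\tau+1)\le n/(10\Delta)$, since otherwise PULL suffices. Let $H$ be induced by the vertices within distance $\tau$ of $T$. It contains $S$, the routes and $J$. Extend $\mathcal T$ by a breadth-first forest to a spanning tree $H_0$ of $H$. For each vertex $v$, let $\pi_{\varphi(v)}$ be the nearest vertex of $\pi$ in $H_0$. Its distance from $v$ is at most $2L$.

Suppose $\operatorname{dist}_H(u,v)\le6L$. Since there is no $10L$-shortcut, $\varphi(v)-\varphi(u)$ is congruent modulo $q$ to a unique integer of absolute value below $100L$. For an edge directed from $u$ to $v$, call this integer $\theta(u,v)$, and extend $\theta$ additively to walks. Since $q>300L$, induction on the length gives
$$|\theta(\omega)|<100L\quad\text{for every walk }\omega\text{ of }H\text{ with at most }6L\text{ edges}.\tag{2}$$

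A closed walk *winds* if its value is nonzero. Every winding closed walk contains a winding cycle. We have $\theta(\pi)=q-1$, and (2) gives $\theta(J)=1$ when $J$ is directed from $\pi_q$ to $\pi_1$. Thus $\pi$ followed by $J$ winds.

Define a covering graph $\widetilde H$ on the pairs $(v,i)$ with $i\equiv\varphi(v)\pmod q$. For each edge $uv$, join $(u,i)$ to $(v,i+\theta(u,v))$. The tree $\mathcal T$ lifts to $\widetilde T=\{(t,\varphi(t)):t\in T\}$. Breadth-first searches in the covering graph find a shortest winding cycle of $H$, or of a subgraph of $H$, in polynomial time.

**Case 1: every winding cycle has more than $n+2$ edges.** Suppose that $\mathrm{OPT}\le\tau$. An optimal plan then stays in $H$. Reverse it, and lift the move of each agent, starting from $\widetilde T$.

We claim that adjacent agents always have adjacent lifts. Assume that the current lifted configuration is connected, and consider two agents that are adjacent after the next step. Their moves, their new edge and the image of a path in the current lift form a closed walk with at most $n+2$ edges. It does not wind, which proves the claim by induction.

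Consequently, some lift of $\mathcal S$ has an unconstrained plan of makespan at most $\tau$ to $\widetilde T$, inside the ball of radius $\tau$ around $\widetilde T$. By (2), this ball contains at most two lifts of each vertex, and so at most two lifts of $\mathcal S$. We compute an optimal unconstrained plan for each. If none has makespan at most $\tau$, we conclude that $\mathrm{OPT}>\tau$.

Otherwise, the routes of such a plan project to a $(2\tau+1)$-system from $S$ onto $T$; paths of this length project to paths by (2). Run mode (b) with this system and the same trees, choosing the reservoir as in Theorem 8. The map from the new graph $\Lambda$ to $G$ factors through $\widetilde H$ and sends the copy of $\mathcal T$ to $\widetilde T$.

If the outcome were a ring, its short walk would lift to a walk between two vertices of $\widetilde T$. By (2), their $\varphi$-values would differ by less than $100L$, so their distance in $\mathcal T$ would be at most $102L$. This contradicts the definition of a ring. Lemma 5 therefore reaches $T$.

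**Case 2: some winding cycle has at most $n+2$ edges.** We move both the ring $Q$ and $T$ onto one such cycle.

*Choosing the cycle.* Let $H_1$ be $H_0$ together with the edges of $J$. By (2), the $\varphi$-values on $J$ lie within $O(L)$ of $1$ or $q$. The edges of $H_0$ outside $\pi$ have $\theta=0$. Thus, for $i$ not within $O(L)$ of either end, $\pi_i\pi_{i+1}$ is the only edge of $H_1$ whose lifts pass between heights $i$ and $i+1$ modulo $q$. Every winding cycle of $H_1$ contains all these edges.

Fix a winding cycle $\Gamma$ made of edges of $\pi$ and $J$. Then $|V(\Gamma)\cup T|\le n+L$, and every vertex of $H$ is within $O(L)$ of $\Gamma$ in $H_0$. Each of $Q$ and $T$ contains an arc of $\Gamma$ with $n-O(L)$ vertices, because $P\cap\pi$ is an interval of at most $L$ vertices.

Starting from $H_1$, add edges of $H$ one at a time until a shortest winding cycle $X$ has length $\sigma\le n+2$. Call the resulting graph $H'$. Any edge of $H$ can be replaced by a walk of $H_1$ with $O(L)$ edges and the same value: go to $\pi$ in $H_0$, follow $\pi$ and possibly $J$, and leave $\pi$ in $H_0$. Each addition thus lowers the shortest winding length by $O(L)$, and $\sigma\ge n-O(L)$.

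Distances along $X$ equal distances in $H'$. Otherwise, a shorter path would split $X$ into two shorter closed walks, one of which winds.

*Moving onto the cycle.* Let $Y\in\{Q,T\}$, and let $\alpha\subseteq Y$ be an arc of $\Gamma$ with $n-O(L)$ vertices that omits at least one vertex of $\Gamma$. Put $d=8\tau+1$. Extend $\alpha$ to a spanning tree of $Y$, and cut an edge of $\alpha$ to obtain a reservoir $Z$ with $h_0(d)\le h\le h_0(d)+O(L)$.

Since $X$ winds, its $\varphi$-values come within $100L$ of every residue modulo $q$. Some $x_0\in X$ is therefore within distance $O(L)$ in $H'$ of the end of $\alpha$ in $Z$. Define the *level* of a vertex as its distance from $x_0$ in $H'$. All vertices of $Z\cap\alpha$ have level below some $l_0$ with $h\le l_0\le h+O(L)$. Let $T^*$ be the arc of $X$ formed by the vertices of level at least $l_0$. It has $n-O(h)$ vertices, and at most $n$.

The cycle $\Gamma$ has a vertex of level $O(L)$ and a vertex of level at least $\sigma/2-O(L)$. They split $\Gamma$ into two paths, each meeting every intermediate level. Call a level $l\in[3L,\sigma/2-3L]$ *regular* if it contains exactly two vertices of $V(\Gamma)\cup T$, one interior to each path and both on $\alpha$. Since $|V(\Gamma)\cup T|\le\sigma+O(L)$, all but $O(L)$ levels in $[0,\sigma/2]$ are regular. On two consecutive regular levels, the vertices of the same path are joined by an edge of $\alpha$.

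Call $l\ge l_0$ *good* if all levels from $l-\tau$ to $l+\tau$ are regular. The good levels form $O(L)$ intervals, and we discard the intervals with at most $d$ levels. All but $O(\tau L)$ vertices of $T^*$ lie on the remaining good levels.

Let $x\in T^*$ lie on such a level $l$. Go from $x$ to $T$ along at most $\tau$ edges of $H_0$. The vertex reached has a regular level, so it lies on one of the two paths. Follow that path to level $l$, using at most $\tau$ more edges. Reversing this walk and erasing loops gives a route to $x$ from a vertex of $\alpha\setminus Z$ on level $l$.

The two vertices of $X$ on level $l$ are at distance at least $6L>4\tau$, so their routes have different first vertices. A route through a given vertex ends within distance $2\tau$ of it, so at most $2(4\tau+1)=d+1$ routes share a vertex. We have obtained a $d$-system. Its first vertices form subpaths of $\alpha$ with more than $d$ vertices each, and only $O(\tau L)\le h/2$ vertices of $T^*$ are unsupplied.

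By Lemma 5 in mode (a), we can move from $Y$ to a configuration containing $T^*$ in $O(h)$ steps.

*Joining the two plans.* From both $Q$ and $T$, we have reached configurations containing an arc of $X$ with $n-O(h)$ vertices. If $\sigma\le n$, Lemma 1 takes both to a common configuration containing $X$.

If $\sigma\in\{n+1,n+2\}$, Lemma 1 takes each to an $n$-vertex arc of $X$. Any two such arcs are at most one step apart. This is clear if they differ in one vertex. Otherwise their gaps are disjoint pairs of consecutive vertices, and we shift the agents along both sides of $X$ from the new gap towards the old one.

Together with the plan from $S$ to $Q$, this gives makespan $O(\tau\sqrt n\log^2n)$. ∎
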